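# Prediction-Powered Quantile Regression with Accurate Predictions: Bootstrap Draws That Beat Their Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Predict-Then-Debias estimator fits a model to machine learning predictions and adds a bias correction computed from $n$ complete samples. Its standard implementation bootstraps the correction in order to tune it and to form confidence intervals. We ask whether these bootstrap draws also contain a better estimate. For quantile regression with prediction errors of size $\sigma$, the answer changes at $\sigma\asymp n^{-1/2}$. Below this threshold, the correction keeps its usual normal limit but becomes asymptotically independent of its own influence-function expansion. The bootstrap draws are then centered at the true correction, and averaging $B$ of them multiplies the variance by $2/B$. We derive the joint limit law across the whole transition, allowing imputed covariates, nonuniform sampling, and misspecification, and we give asymptotically exact intervals for the averaged estimator. In a Gaussian example its variance falls below the semiparametric efficiency formula when $n\sigma^2<8\pi$. We also show that the untuned percentile interval remains valid although the bootstrap is inconsistent, and we find the minimax rate as a function of $\sigma$.

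## 1 Introduction

Many studies now combine a small set of careful measurements with a far larger set of machine learning predictions. The Predict-Then-Debias (PTD) bootstrap of Kluger, Lu, Zrnic, Wang, and Bates (2025) is a convenient way to do so, because it only requires running existing software on resampled data. Its theory holds the prediction model fixed while the sample grows. Yet the method is most attractive when the predictions are very good. In that case the bias correction is a difference of two nearly equal estimators, and terms that are negligible for each estimator can dominate the difference. We show that for quantile regression these terms change what the bootstrap does, and that the investigator can profit from the change.

### 1.1 Problem setup

Let $X=(Y,Z)$ consist of a response and $d$ covariates. Let $\tilde X=(\tilde Y,\tilde Z)$ be a proxy in which any subset of the coordinates is imputed. The proxy is observed on $N$ units, and $X$ is observed on a *complete* sample ($\bullet$) of order $n$ units. The other units form the *incomplete* sample ($\circ$).

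The target $\theta$ is the coefficient vector in the $\tau$-quantile regression of $Y$ on $Z$. Write $\gamma$ for its analogue for $\tilde X$, and put $\delta=\theta-\gamma$. Let $\hat\theta^\bullet$ and $\hat\gamma^\bullet$ be the fits to the true and proxy data on the complete sample, and let $\hat\gamma^\circ$ be the fit to the incomplete sample. The PTD estimator is
$$\hat\theta^{\rm PTD}=\hat\gamma^\circ+\hat\delta,\qquad \hat\delta=\hat\theta^\bullet-\hat\gamma^\bullet .$$
The PTD bootstrap recomputes the correction on $B$ resamples, giving $\hat\delta^{(1)},\dots,\hat\delta^{(B)}$. Standard theory says that these scatter around $\hat\delta$, so that to first order their average only reproduces $\hat\delta$.

**Preview example.** Suppose we estimate the median of $Y\sim\mathcal N(0,1)$, and the prediction error is independent $\mathcal N(0,\sigma^2)$ noise. The asymptotic variance of $\hat\delta$ is $2\sigma/n$, and the semiparametric efficiency formula gives $\sqrt2\,\sigma/n$. The average of many bootstrap draws has asymptotic variance
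$$\frac{2\sigma}{n}\left(\sqrt{1+\frac{\pi}{n\sigma^2}}-\sqrt{\frac{\pi}{n\sigma^2}}\right).$$
At $n=1{,}000$ and $\sigma=0.1$ the factor in parentheses is $0.59$. It tends to zero with $n\sigma^2$. Section 4 gives the details.

### 1.2 A simple solution: the bagged PTD estimator

We study the estimator
$$\hat\theta^{\rm bag}=\hat\gamma^\circ+\frac1B\sum_{b=1}^B\hat\delta^{(b)},$$
which needs no fits beyond those in the PTD bootstrap.

The intuition is as follows. The correction is driven by units whose true and proxy residuals have opposite signs. These units lie in a slab of width about $\sigma$ around the *fitted* hyperplane. Resampling moves that hyperplane by about $n^{-1/2}$. If $\sigma\gg n^{-1/2}$, every resample uses nearly the same slab. If $\sigma\ll n^{-1/2}$, each resample uses a new slab, and hence prediction errors that $\hat\delta$ ignored.

### 1.3 Our contribution

- Theorem 2.1 gives the joint limit of the correction, its linear expansion, and its bootstrap draws, for every value of $\lim\sigma\sqrt n$. The error in the usual linear expansion can be as large as the quantity being studied, so the proof uses a local limit argument instead.
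- Proposition 2.1 gives the exact gain from bagging. It equals the average amount by which the bootstrap overstates the variance.
- Theorem 3.1 gives intervals around $\hat\theta^{\rm bag}$ with exact asymptotic coverage throughout the transition. They require no knowledge of $\sigma$.

Two further results complete the picture. Theorem 3.2 shows that the PTD bootstrap is inconsistent when $\sigma=O(n^{-1/2})$ and the correction's variance is not negligible, but that its untuned percentile interval still covers. Theorem 2.2 gives the minimax rate, which the rate of the PTD correction misses when $\sigma\ll n^{-1/3}$.

### 1.4 Related work

**Predict-Then-Debias and efficient estimation:** The estimator goes back to Chen and Chen (2000), and bootstrap versions were given by Zrnic (2024) and Kluger et al. (2025). Alternatives include PPI++ (Angelopoulos et al., 2023) and semiparametrically efficient estimators (Robins et al., 1994; Ji et al., 2025). These methods are compared through their influence functions under a fixed distribution. Our limits are taken in a different regime and do not contradict those results.

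**Quantile regression with predictions:** Kluger et al. (2025) report overcoverage in their quantile regression experiment. The closest work to ours is Takeishi et al. (2026). They observe the same effect, suggest nonsmoothness as a cause, and propose a convolution-smoothed PTD estimator; see also Yu et al. (2026). Both papers fix the predictor, and smoothing then leaves the first-order variance unchanged. The upper bound in Theorem 2.2 uses the smoothed correction of Takeishi et al. Small-error approximations to the population bias appear in Chesher (2017), and smoothed indicators are used in multilevel Monte Carlo by Giles et al. (2015).

**Bagging and bootstrap failure:** Bagging is due to Breiman (1996). Bühlmann and Yu (2002) showed that it acts as smoothing and gives first-order gains for hard-threshold rules. For sample quantiles, Knight and Bassett find that averaging over subsamples matters only at second order. Here each of the two fits is asymptotically linear, and a first-order gain appears in their difference. Bootstrap inconsistency is familiar for cube-root estimators (Abrevaya and Huang, 2005), whose limits are not normal. Sources of proof techniques are credited where they are used.

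## 2 Properties of the PTD estimator and its bootstrap draws

### 2.1 Formal setting and assumptions

Fix $\tau\in(0,1)$. Let $\psi(u)=\tau-1\{u<0\}$, let $\ell(u)=u\psi(u)$ be the check loss, and let $s(x;\beta)=z\psi(y-z^\top\beta)$ be the score. We write
$$\tilde X=X+\sigma\varepsilon,\qquad \varepsilon=(\varepsilon_Y,\varepsilon_Z).$$
The law of $(X,\varepsilon)$ is fixed, while $\sigma>0$ and $n$ depend on $N$. The error $\varepsilon$ may be biased and may depend on $X$. It is zero in coordinates that are always observed. Let $I_i$ indicate that unit $i$ is complete.

**Assumption 1 (Sampling).** The triples $(I_i,X_i,\varepsilon_i)$ are IID, with $\mathbb P(I=1\mid X,\varepsilon)=n/\{Nw(\tilde X)\}$. The function $w$ is fixed, known, continuous, and bounded away from $0$ and $\infty$.

**Assumption 2 (Regularity).** Put $A=(Z,\varepsilon)$. For some constant $C_0$:

1. $|Z|\le C_0$, $|\varepsilon_Z|\le C_0$, and $\mathbb E|\varepsilon_Y|\le C_0$.
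2. Given $A$, the response has a density $f(\cdot\mid A)$ that is bounded by $C_0$ and is $C_0$-Lipschitz.
3. $\mathbb Es(X;\theta)=0$ and $H\equiv\mathbb E[f_0ZZ^\top]\succ0$, where $f_0=f(Z^\top\theta\mid A)$.

The linear quantile model need not be correct. The error of the PTD estimator will have order
$$r=(\sigma/n+1/N)^{1/2}.$$

**Assumption 3 (Accurate predictions).** As $N\to\infty$, we have $\sigma\to0$, $n/N\to0$, and $nr\to\infty$. Moreover,
$$\sigma\sqrt n\to\lambda\in[0,\infty],\qquad \frac{\sigma/n}{r^2}\to\eta\in[0,1].$$

The condition $nr\to\infty$ holds if either $n\sigma\to\infty$ or $N=o(n^2)$. The two displayed limits always exist along subsequences. The correction contributes to the asymptotic variance when $\eta>0$. The new phenomena occur when also $\lambda<\infty$, which requires $N\gtrsim n^{3/2}$.

Define the inverse probability weights $W=I/\mathbb P(I=1\mid\tilde X)$ and $\bar W=(1-I)/\mathbb P(I=0\mid\tilde X)$. Resample $b$ draws $N$ units with replacement, and $M_{ib}$ counts the appearances of unit $i$. Set $M_{i0}=1$.

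Let $\hat\theta^{\bullet,(b)}$ minimize $\sum_iM_{ib}W_i\ell(Y_i-Z_i^\top\beta)$, define $\hat\gamma^{\bullet,(b)}$ likewise from the proxies, and let $\hat\delta^{(b)}$ be their difference. Thus $\hat\delta^{(0)}=\hat\delta$. The fit $\hat\gamma^\circ$ uses the weights $\bar W_i$. Ties among minimizers may be broken by any measurable rule applied to the weighted data.

Lemma A.1 shows that $\dot\gamma=\lim_{\sigma\to0}(\gamma-\theta)/\sigma$ exists. To first order, imputation changes a residual by $\sigma\Delta$, where
$$\Delta=\varepsilon_Y-\varepsilon_Z^\top\theta-Z^\top\dot\gamma .$$
With $s=s(X;\theta)$ and $w_0=w(Z^\top\theta,Z)$, define
$$\Sigma^\bullet=H^{-1}\mathbb E[w(X)ss^\top]H^{-1},\qquad \Sigma^\circ=H^{-1}\mathbb E[ss^\top]H^{-1},$$
$$K_\lambda(u)=H^{-1}\,\mathbb E\Big[w_0f_0ZZ^\top\big(|\Delta|-|Z^\top u|/\lambda\big)_+\Big]H^{-1}.$$
The conventions are $0/0=0$, $x/0=\infty$ for $x>0$, and $x/\infty=0$. The matrix $K_\lambda(u)$ measures the overlap of two slabs whose coefficients differ by $u/\sqrt n$. Its value $K(0)$ at zero does not depend on $\lambda$.

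### 2.2 Joint limit of the correction and its draws

The usual linear approximation to $\hat\delta$ is
$$\hat\delta^{(\rm lin)}=\delta+\frac1N\sum_iW_i\big\{H^{-1}s(X_i;\theta)-\tilde H^{-1}s(\tilde X_i;\gamma)\big\},$$
where $\tilde H$ is the Hessian of the proxy risk at $\gamma$. For indices $a,b\in\{{\rm lin},0,1,\dots,B\}$, let $c_{ab}=2$ if $a=b\in\{1,\dots,B\}$, and let $c_{ab}=1$ otherwise.

**Theorem 2.1.** *Under Assumptions 1–3, for every fixed $B$, the following hold jointly:*
$$\frac{\hat\gamma^\circ-\gamma}{r}\xrightarrow{d}U,\qquad \sqrt n(\hat\theta^{\bullet,(b)}-\theta)\xrightarrow{d}T_b\quad(0\le b\le B),$$
$$\frac{\hat\delta^{(b)}-\delta}{r}\xrightarrow{d}R_b\quad(b={\rm lin},0,\dots,B).$$
*Here $T_0,T_1-T_0,\dots,T_B-T_0$ are IID $\mathcal N(0,\Sigma^\bullet)$, and we set $T_{\rm lin}=0$. Given $T$, the vector $R$ is centered Gaussian with*
$$\mathrm{Cov}(R_a,R_b\mid T)=\eta\,c_{ab}\,K_\lambda(T_a-T_b).$$
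*Finally, $U\sim\mathcal N(0,(1-\eta)\Sigma^\circ)$ is independent of $(T,R)$.*

Proofs are in the appendices. From now on, fix a coordinate $j$ with $K(0)_{jj}>0$, and put
$$v^\circ=(1-\eta)\Sigma^\circ_{jj},\qquad v^\bullet=\eta K(0)_{jj},\qquad \rho(\lambda)=\frac{\mathbb EK_\lambda(\sqrt2\,G)_{jj}}{K(0)_{jj}},$$
where $G\sim\mathcal N(0,\Sigma^\bullet)$.

**Corollary 2.1.** *The function $\rho$ is continuous and strictly increasing, with $\rho(0)=0$ and $\rho(\infty)=1$. Under Assumptions 1–3:*

1. *For every $\lambda$, $\;r^{-1}(\hat\theta^{\rm PTD}_j-\theta_j)\xrightarrow{d}\mathcal N(0,v^\circ+v^\bullet)$.*
2. *If $\eta>0$, then $R_{0,j}$ and $R_{{\rm lin},j}$ have the same law, and their correlation is $\rho(\sqrt2\lambda)$.*
3. *If $\lambda=0$, then $R_{\rm lin},R_0,\dots,R_B$ are mutually independent, and $R_{b,j}\sim\mathcal N(0,2v^\bullet)$ for $b\ge1$.*

Thus the influence function always predicts the right variance, but it approximates the correction only when $\lambda=\infty$. When $\lambda=0$, each bootstrap draw behaves like the correction from a new, independent complete sample of half the size.

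### 2.3 Efficiency of the bagged PTD estimator

**Proposition 2.1.** *Under Assumptions 1–3, for fixed $B$, $\;r^{-1}(\hat\theta^{\rm bag}_j-\theta_j)$ converges in distribution to a centered scale mixture of normals with conditional variance*
$$V_B=v^\circ+\frac{\eta}{B^2}\sum_{a,b=1}^Bc_{ab}K_\lambda(T_a-T_b)_{jj}.$$
*We have*
$$\mathbb EV_B=v^\circ+v^\bullet\Big\{\rho(\lambda)+\frac{2-\rho(\lambda)}{B}\Big\},$$
*and $V_B\xrightarrow{p}v^\circ+\rho(\lambda)v^\bullet$ as $B\to\infty$. For $B\ge2$, the sample variance of $R_{1,j},\dots,R_{B,j}$ has mean $\{2-\rho(\lambda)\}v^\bullet$.*

Up to Monte Carlo error, bagging therefore removes the fraction $1-\rho(\lambda)$ of the variance of the correction. On average, the bootstrap overstates that variance by the same fraction.

**Remark 1 (Tuning does not give this gain).** Suppose $N\widehat{\rm Var}(\hat\gamma^\circ)\xrightarrow{p}\Sigma^\circ$, and fix $B\ge2$. Subroutine 2 of Kluger et al. (2025) adds $(\hat\Omega_{jj}-1)(\hat\gamma^\circ_j-\hat\gamma^\bullet_j)$ to $\hat\theta_j^{\rm PTD}$, where
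$$\hat\Omega_{jj}-1=\frac{\widehat{\rm Cov}_b(\hat\delta^{(b)}_j,\hat\gamma_j^{\bullet,(b)})-\widehat{\rm Var}(\hat\gamma_j^\circ)}{\widehat{\rm Var}_b(\hat\gamma_j^{\bullet,(b)})+\widehat{\rm Var}(\hat\gamma^\circ_j)}.$$
By Theorem 2.1, the added term divided by $r$ converges to $-\beta T_{0,j}$, where $\beta$ is the least-squares slope of $(R_{b,j})_{b\ge1}$ on $(T_{b,j})_{b\ge1}$. The vector $T_0$ is centered and independent of $(U,R_0,\beta)$. So in this regime tuning only adds conditionally centered noise.

### 2.4 Optimal rate

Informally, bagging smooths the correction at bandwidth $n^{-1/2}$. We next determine how much any method can gain. Let $\mathcal P$ be the set of laws of $(X,\varepsilon)$ that satisfy Assumption 2 with $|\varepsilon_Y|\le C_0$, $|\theta|\le C_0$, and $H\succeq C_0^{-1}I_{d\times d}$. We take $C_0$ sufficiently large given $d$ and $\tau$.

Fix a symmetric $C^\infty$ density $k$ supported on $[-1,1]$. Let $\hat\delta_h$ be the correction obtained by replacing $\ell$ with $\int\ell(\cdot+hu)k(u)\,du$ in both complete-sample fits.

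**Theorem 2.2.** *Suppose Assumption 1 holds, $n\to\infty$, $n/N\to0$, and $\sigma\to0$. Put*
$$r_*=N^{-1/2}+\min\big\{\sqrt{\sigma/n},\ \sigma n^{-1/3}\big\}.$$

1. *With $h=n^{-1/3}$, we have $\hat\gamma^\circ+\hat\delta_h-\theta=O_p(r_*)$ uniformly over $\mathcal P$.*
2. *There is $c>0$ such that, for all large $N$, every estimator $\hat\theta$ satisfies $\sup_{\mathcal P}\mathbb P(|\hat\theta-\theta|\ge cr_*)\ge1/4$, even if it is given $\sigma$.*

The optimal bandwidth does not depend on $\sigma$. We do not claim that bagging attains $r_*$. Its advantages are that it reuses the existing fits and that it comes with the exact intervals below.

## 3 Bootstrap confidence intervals

Throughout this section we assume that estimates are available with
$$N\widehat{\rm Var}(\hat\gamma^\circ)\xrightarrow{p}\Sigma^\circ,\qquad \hat H\xrightarrow{p}H.\tag{1}$$
Both come from the usual kernel sandwich estimator for $\hat\gamma^\circ$, computed once on the incomplete sample. No rate of convergence is required.

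### 3.1 Main algorithm and its validity

The spread of the bootstrap draws does not measure the precision of their average. Algorithm 1 instead averages each unit's contribution across draws before squaring it.

> **Algorithm 1: Bagged Predict-Then-Debias interval**
>
> 1. Compute $\hat\gamma^\circ$, $\widehat{\rm Var}(\hat\gamma^\circ)$, and $\hat H$.
> 2. For $b=1,\dots,B$, resample and compute $\hat\theta^{\bullet,(b)}$ and $\hat\gamma^{\bullet,(b)}$. For each complete unit, record $\hat g_{ib}=s(X_i;\hat\theta^{\bullet,(b)})-s(\tilde X_i;\hat\gamma^{\bullet,(b)})$.
> 3. Set $\hat\theta^{\rm bag}=\hat\gamma^\circ+B^{-1}\sum_b\hat\delta^{(b)}$.
> 4. Set $\displaystyle\widehat{\rm se}_j^{\,2}=\widehat{\rm Var}(\hat\gamma^\circ)_{jj}+\sum_{i:I_i=1}\Big[\frac{W_i}{NB}\sum_{b=1}^BM_{ib}\hat H^{-1}\hat g_{ib}\Big]_j^2$.
> 5. Return $\mathcal C_j=\hat\theta^{\rm bag}_j\pm z\,\widehat{\rm se}_j$, where $z=\Phi^{-1}(1-\alpha/2)$.

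**Theorem 3.1.** *Under Assumptions 1–3 and (1), for every fixed $B\ge1$,*
$$\mathbb P(\theta_j\in\mathcal C_j)\to1-\alpha\qquad\text{and}\qquad\widehat{\rm se}_j^{\,2}/r^2\xrightarrow{d}V_B .$$

When $\lambda=0$ and $\eta=1$, the width of this interval is asymptotically $\sqrt{2/B}$ times that of an exact normal interval around $\hat\theta^{\rm PTD}_j$.

### 3.2 The percentile and basic intervals

Algorithm 3 of Kluger et al. (2025) is their version for large $N$. Without tuning, it forms the draws
$$\hat\theta^{{\rm PTD},(b)}=\hat\gamma^\circ+\hat\delta^{(b)}+\mathcal N\big(0,\widehat{\rm Var}(\hat\gamma^\circ)\big),$$
with the Gaussian terms drawn independently. The *percentile* interval runs between the $\alpha/2$ and $1-\alpha/2$ empirical quantiles of these draws. The *basic* interval is its reflection about $\hat\theta^{\rm PTD}_j$.

**Theorem 3.2.** *Suppose Assumptions 1–3 and (1) hold, and let $B\to\infty$ at any rate.*

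1. *If $\lambda<\infty$ and $\eta>0$, the bootstrap law of $r^{-1}(\hat\theta_j^{{\rm PTD},(1)}-\hat\theta_j^{\rm PTD})$ does not converge in probability to $\mathcal N(0,v^\circ+v^\bullet)$.*
2. *For all $\lambda$, $\eta$, and $\alpha\in(0,1)$, the coverage of the percentile interval has limit inferior at least $1-\alpha$.*
3. *If $\lambda=0$, the percentile and basic intervals have limiting coverage, respectively,*
$$2\Phi\Big(z\sqrt{\tfrac{v^\circ+2v^\bullet}{v^\circ}}\Big)-1\qquad\text{and}\qquad 2\Phi\Big(z\sqrt{\tfrac{v^\circ+2v^\bullet}{v^\circ+4v^\bullet}}\Big)-1 .$$

For example, take $\lambda=0$, $\eta=1$, and nominal level 90%. The percentile interval then covers with probability tending to one, while the basic interval, which has the same width, has limiting coverage 75.5%. This gives a mechanism for overcoverage, although we do not claim that it accounts numerically for the experiments cited above. Part 2 concerns the untuned interval only.

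## 4 A Gaussian example

We return to the preview example. Take $Z=1$, $\tau=1/2$, and $w=1$, and let $Y$ and $\varepsilon_Y$ be independent standard normals. Then $H=(2\pi)^{-1/2}$, $\Delta=\varepsilon_Y$, $\Sigma^\bullet=\Sigma^\circ=\pi/2$, and $K(0)=2$.

Let $G_1,G_2$ be independent centered normals with standard deviations $1$ and $a$. The identity $2\max(|x|,|y|)=|x+y|+|x-y|$ gives $\mathbb E(|G_1|-|G_2|)_+=\sqrt{2/\pi}\,(\sqrt{1+a^2}-a)$. Taking $a=\sqrt\pi/\lambda$ yields
$$\rho(\lambda)=\sqrt{1+\pi/\lambda^2}-\sqrt\pi/\lambda .$$
The table evaluates this limit formula. It is not a simulation.

| $n\sigma^2$ | 0.1 | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Bagged variance relative to that of $\hat\delta$ | 0.09 | 0.26 | 0.59 | 0.84 | 0.95 |
| Mean bootstrap variance relative to that of $\hat\delta$ | 1.91 | 1.74 | 1.41 | 1.16 | 1.05 |

With $\Psi=H^{-1}\psi(Y)$, the efficiency bound of Robins et al. (1994) for these data is
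$$N^{-1}\mathrm{Var}(\mathbb E[\Psi\mid\tilde Y])+n^{-1}\mathbb E\,\mathrm{Var}(\Psi\mid\tilde Y).$$
Two copies of $Y$ that are independent given $\tilde Y$ have correlation $(1+\sigma^2)^{-1}$. Their signs differ with probability $\pi^{-1}\arccos\{(1+\sigma^2)^{-1}\}$. Hence $\mathbb E\,\mathrm{Var}(\Psi\mid\tilde Y)=\arccos\{(1+\sigma^2)^{-1}\}\sim\sqrt2\,\sigma$.

The bound is therefore asymptotic to $\pi/(2N)+\sqrt2\sigma/n$, whereas bagging with large $B$ gives $\pi/(2N)+2\rho(\lambda)\sigma/n$. The latter is smaller exactly when $\lambda^2<8\pi$. This is possible because the bound is proved with $\sigma$ fixed, which corresponds to $\lambda=\infty$.

## References

- Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* 73.
- Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
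- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Breiman, L. (1968). *Probability*. Addison-Wesley.
- Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.
- Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.
- Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. *J. R. Stat. Soc. B* 62.
- Chesher, A. (2017). Understanding the effect of measurement error on quantile regressions. *J. Econometrics* 200.
- Giles, M. B., Nagapetyan, T., and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3.
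- Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
- Holst, L. (1981). Some conditional limit theorems in exponential families. *Ann. Probab.* 9.
- Ji, W., Lei, L., and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
- Kluger, D. M., Lu, K., Zrnic, T., Wang, S., and Bates, S. (2025). Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577.
- Knight, K. and Bassett, G. W. Second order improvements of sample quantiles using subsamples. Manuscript, University of Toronto.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.
- Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41.
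- Takeishi, S., Ding, J., and He, X. (2026). On prediction-powered inference for quantile regression via convolution smoothing. arXiv:2606.04128.
- Yu, J., Shan, J., and Wang, L. (2026). Optimal multiple-prediction-powered inference for convolution-smoothed quantile regression. arXiv:2612.01588.
- Zrnic, T. (2024). A note on the prediction-powered bootstrap. arXiv:2405.18379.

## A Proofs of results from Section 2

The proof of Theorem 2.1 has three parts. We first prove a CLT for the scores at fixed locations. We then show that it survives conditioning on the fits landing very close to those locations. Finally we integrate over the locations.

Put $L=nr$ and $\nu=L/\sqrt n$. Assumption 3 gives
$$L\to\infty,\qquad L^2\ge n\sigma,\qquad \nu^2=\sigma+n/N\to0 .$$
Let $\omega_i=I_iw(\tilde X_i)=nW_i/N$. For any integrable function $\phi$ of $(X,\varepsilon)$ and any $l\ge1$,
$$N\,\mathbb E[\omega^l\phi]=n\,\mathbb E[w(\tilde X)^{l-1}\phi].\tag{2}$$

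**Reduction to Poisson counts.** Suppose there are $n'$ complete units. A resample allocates a ${\rm Binomial}(N,n'/N)$ number of draws uniformly among them. Independent Poisson(1) counts allocate a ${\rm Poisson}(n')$ number in the same way. These two laws are within $n'/N$ in total variation (Barbour and Hall, 1984), and $\mathbb En'/N\to0$. Only the counts on complete units enter our statistics. For fixed $B$ we may therefore take the $M_{ib}$, $b\ge1$, to be IID Poisson(1) and independent of the data. With $M_{i,\rm lin}=1$, we then have $\mathbb EM_{ia}M_{ib}=c_{ab}$.

**Convexity lemma.** We use the following result of Hjort and Pollard (1993). Suppose random convex functions have the form $-u^\top\xi_N+\frac12u^\top Hu+o_p(1)$ for each fixed $u$, where $H\succ0$ and $\xi_N=O_p(1)$. Then any minimizers equal $H^{-1}\xi_N+o_p(1)$.

### A.1 Scores at fixed locations

For $t\in\mathbb R^d$, define
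$$g(t)=s(X;\theta+t/\sqrt n)-s(\tilde X;\gamma+t/\sqrt n).$$

**Lemma A.1.** *For small $\sigma$, the equation $\mathbb Es(\tilde X;\gamma)=0$ has a unique solution. It satisfies $\gamma=\theta+\sigma\dot\gamma+o(\sigma)$, and $\tilde H=H+O(\sigma)$. For fixed $t,t'$, the vector $g(t)$ is bounded, and*
$$\mathbb E|g(t)|=O(\sigma),\qquad \mathbb Eg(t)=O(\sigma/\sqrt n),$$
$$\sigma^{-1}\mathbb E[w(\tilde X)g(t)g(t')^\top]\to HK_\lambda(t-t')H .$$

*Proof.* Let $F$ be the conditional CDF of $Y$, and put
$$\Lambda(\sigma,\beta)=\mathbb Es(\tilde X;\beta)=\mathbb E\big[\tilde Z\{\tau-F(\tilde Z^\top\beta-\sigma\varepsilon_Y\mid A)\}\big].$$
By Assumption 2 this function is $C^1$, with
$$-\partial_\beta\Lambda=H(\sigma,\beta)\equiv\mathbb E[\tilde Z\tilde Z^\top f(\tilde Z^\top\beta-\sigma\varepsilon_Y\mid A)]\succeq0 .$$
This matrix is Lipschitz near $(0,\theta)$, where it equals $H$. The implicit function theorem and convexity of the risk give the claims about $\gamma$ and $\tilde H$. Since $\Lambda(0,\theta)=\Lambda(\sigma,\gamma)=0$,
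$$\mathbb Eg(t)=\int_0^1\big\{H(\sigma,\gamma+ut/\sqrt n)-H(0,\theta+ut/\sqrt n)\big\}\,du\;\frac{t}{\sqrt n}=O(\sigma/\sqrt n).$$

Next put $y_t=Z^\top(\theta+t/\sqrt n)$ and
$$\Delta_t=\varepsilon_Y-\varepsilon_Z^\top(\gamma+t/\sqrt n)-Z^\top(\gamma-\theta)/\sigma .$$
Then $\Delta_t\to\Delta$ uniformly in $A$, and
$$g(t)=Z\chi_t(Y)+O(\sigma),\qquad \chi_t(y)=1\{y<y_t-\sigma\Delta_t\}-1\{y<y_t\}.$$
This gives $\mathbb E|g(t)|=O(\sigma)$. It also shows that the $O(\sigma)$ term contributes only $O(\sigma^2)$ to the second moment.

Replacing $\Delta_t$ by $\Delta$ changes $\chi_t$ by $o(\sigma)$ in $L^1(dy)$. Computing the overlap of two intervals of equal length gives
$$\sigma^{-1}\int\chi_t\chi_{t'}\,dy=\Big(|\Delta|-\frac{|Z^\top(t-t')|}{\sigma\sqrt n}\Big)_++o(1).$$
For fixed $A$, the product $w(\tilde X)f(y\mid A)$ converges to $w_0f_0$ uniformly on these intervals. Dominated convergence, with bound $C(1+|\Delta|)$, finishes the proof. ∎

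Now fix $\mathbf t=(t_0,\dots,t_B)\in\mathbb R^m$, where $m=d(B+1)$, and set $t_{\rm lin}=0$. Define
$$S_b=\sum_iM_{ib}\omega_is(X_i;\theta+t_b/\sqrt n),\qquad D_b=\sum_iM_{ib}\omega_ig_i(t_b),$$
$$S^\circ=\frac1{rN}\sum_i\bar W_is(\tilde X_i;\gamma).$$
Write $S=(S_0,\dots,S_B)$ and $D=(D_{\rm lin},D_0,\dots,D_B)$.

**Lemma A.2.** *The vectors $S/\sqrt n$, $D/L$, and $S^\circ$ converge jointly, together with their first two moments, to independent Gaussian vectors.*

- *The first has block means $-Ht_b$ and covariances $c_{ab}H\Sigma^\bullet H$.*
- *The second is centered, with covariances $\eta c_{ab}HK_\lambda(t_a-t_b)H$.*
- *The third is centered, with covariance $(1-\eta)H\Sigma^\circ H$.*

*Proof.* Each vector is a sum of IID terms. The stated moments follow from (2), Lemma A.1, and dominated convergence. In particular, $\mathbb ED_b/L=O(\sigma\sqrt n/L)=O(\sqrt\sigma)$.

The covariance between $S/\sqrt n$ and $D/L$ is also $O(\sigma\sqrt n/L)$. The vector $S^\circ$ is uncorrelated with both, because it is centered and $\omega_i\bar W_i=0$. The sums of third absolute moments of the summands are $O(n^{-1/2})$, $O(n\sigma/L^3)$, and $O(N^{-1/2})$, respectively. All tend to zero, so Lyapunov's theorem applies. ∎

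### A.2 A local limit lemma

The next lemma adapts the Fourier proofs of local and conditional limit theorems (Breiman, 1968, Chapter 10; Holst, 1981). Because $L\to\infty$, it needs no nonlattice condition.

Fix a strictly positive continuous probability density $q$ on $\mathbb R^m$ of the form $q(x)=\int\hat q(u)e^{iu^\top x}du$, with $\hat q$ continuous and compactly supported. A normalized product of the functions $\{\sin^2x+\sin^2(\sqrt2x)\}/x^2$ is an example.

**Lemma A.3.** *Let $(S,V)=\sum_{i\le N}(\xi_i,\zeta_i)$ be a sum of IID vectors, with $S\in\mathbb R^m$. Suppose that $N\mathbb E|\xi_1|^3=O(n)$, that $\mathrm{Cov}(S)/n$ has a positive definite limit, and that $\mathrm{Cov}(V)=O(1)$. Suppose also that $(S/\sqrt n,V)\xrightarrow{d}(S_\infty,V_\infty)$, where $S_\infty$ has a Gaussian density $p$ and is independent of $V_\infty$. Define the probability measure $\mathbb Q_N$ by $d\mathbb Q_N/d\mathbb P\propto q(S/L)$. Then*
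$$\nu^{-m}\,\mathbb Eq(S/L)\to p(0).$$
*Under $\mathbb Q_N$, we have $(S/L,V)\xrightarrow{d}(\xi,V_\infty)$, where $\xi$ has density $q$ and is independent of $V_\infty$.*

*Proof.* Let $\varphi_N$ be the characteristic function of $(S/\sqrt n,V)$. For fixed vectors $a,a'$, Fubini's theorem and a change of variables give
$$\nu^{-m}\mathbb E\big[q(S/L)e^{ia^\top S/L+ia'^\top V}\big]=\int\hat q(\nu v-a)\,\varphi_N(v,a')\,dv.\tag{3}$$
The integrand vanishes unless $|v|\le C/\nu$.

To dominate it, put $x=v^\top(\xi_1-\xi_2)/\sqrt n$ and $y=a'^\top(\zeta_1-\zeta_2)$. Then
$$|\varphi_N(v,a')|^2\le\exp\{-N\mathbb E[1-\cos(x+y)]\}.$$
From $|\sin(x/2)|\le|\sin((x+y)/2)|+|\sin(y/2)|$ we get
$$1-\cos(x+y)\ge\tfrac12(1-\cos x)-(1-\cos y)\ge\frac{x^2}4-\frac{|x|^3}{12}-\frac{y^2}2 .$$
We have $N\mathbb Ex^2\ge c|v|^2$ and $N\mathbb Ey^2=O(1)$. On the range of integration, $N\mathbb E|x|^3\le C|v|^3/\sqrt n\le C'|v|^2/L$. So for large $N$ the integrand in (3) is bounded by $Ce^{-c'|v|^2}$.

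By dominated convergence and Fourier inversion, (3) tends to
$$\hat q(-a)(2\pi)^mp(0)\,\mathbb Ee^{ia'^\top V_\infty}=p(0)\,\mathbb Ee^{ia^\top\xi}\,\mathbb Ee^{ia'^\top V_\infty}.$$
Taking $a=0$ and $a'=0$ gives the first claim. Lévy's continuity theorem gives the second. ∎

By Lemma A.2, this applies to our $S$ with $V=(D/L,S^\circ)$. We may also append further coordinates to $V$, which yields the following fact.

$(\ast)$ *If a sum of IID functions of the units and their counts has mean tending to $\mu$ and variance tending to zero under $\mathbb P$, then it tends to $\mu$ in $\mathbb Q_N$-probability.*

### A.3 Proof of Theorem 2.1

We prove the theorem jointly with a limit needed for Theorem 3.1. For $1\le a,b\le B$,
$$\hat Q_{ab}\equiv L^{-2}\sum_i\omega_i^2M_{ia}M_{ib}\,\hat g_{ia}\hat g_{ib}^\top\xrightarrow{d}\eta c_{ab}HK_\lambda(T_a-T_b)H.\tag{4}$$

**Step 1: The fits under $\mathbb Q_N$.** Fix $\mathbf t$, which determines $\mathbb Q_N$. Write
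$$\ell(e-v)-\ell(e)=-v\psi(e)+{\rm rem}(e,v),\qquad 0\le{\rm rem}(e,v)\le|v|1\{|e|\le|v|\}.$$
Let $e_{ib}=Y_i-Z_i^\top(\theta+t_b/\sqrt n)$. The vector $\hat u_b=r^{-1}(\hat\theta^{\bullet,(b)}-\theta-t_b/\sqrt n)$ minimizes the convex function
$$u\mapsto-u^\top S_b/L+\frac1{nr^2}\sum_iM_{ib}\omega_i\,{\rm rem}(e_{ib},rZ_i^\top u).$$
By (2) and Taylor's theorem for the risk, the mean of the last term tends to $\frac12u^\top Hu$. The conditional density is bounded, so its variance is $O\{nr^3/(nr^2)^2\}=O(1/L)$.

Under $\mathbb Q_N$, the vector $S/L$ is tight by Lemma A.3. Thus $(\ast)$ and the convexity lemma give
$$\hat u_b=H^{-1}S_b/L+o_{\mathbb Q_N}(1).\tag{5}$$
The proxy score at $\gamma+t_b/\sqrt n$ is $S_b-D_b$, and $H(\sigma,\beta)$ is continuous. The same argument therefore gives
$$r^{-1}(\hat\gamma^{\bullet,(b)}-\gamma-t_b/\sqrt n)=H^{-1}(S_b-D_b)/L+o_{\mathbb Q_N}(1).\tag{6}$$
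Subtracting,
$$r^{-1}(\hat\delta^{(b)}-\delta)=H^{-1}D_b/L+o_{\mathbb Q_N}(1).\tag{7}$$

**Step 2: The matrices $\hat Q_{ab}$ under $\mathbb Q_N$.** First replace each $\hat g_{ib}$ in (4) by $g_i(t_b)$. The resulting sum has mean tending to $\eta c_{ab}HK_\lambda(t_a-t_b)H$ and variance $O(n\sigma/L^4)$, so $(\ast)$ applies.

By (5) and (6), all fits lie within $Cr$ of their reference points with $\mathbb Q_N$-probability arbitrarily close to one, if $C$ is large. On that event, $\hat g_{ib}=g_i(t_b)$ unless one of the two residuals in $g_i(t_b)$ is at most $2C_0Cr$ in absolute value.

The sum of $L^{-2}\omega_i^2M_{ib}^2$ over these exceptional units has mean $O(nr/L^2)=O(1/L)$ and variance $O(L^{-3})$. By $(\ast)$ and Cauchy–Schwarz, the replacement is negligible. Hence $\hat Q_{ab}\to\eta c_{ab}HK_\lambda(t_a-t_b)H$ in $\mathbb Q_N$-probability.

**Step 3: The two linear statistics.** Apply the expansion of Step 1 under $\mathbb P$, with weights $\bar W_i$ and scale $N^{-1/2}$. The remainder has variance $O(N^{-1/2})$, so
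$$r^{-1}(\hat\gamma^\circ-\gamma)=H^{-1}S^\circ+o_p(1).$$
Since $\tilde H-H=O(\sigma)$, we also have
$$r^{-1}(\hat\delta^{(\rm lin)}-\delta)=H^{-1}D_{\rm lin}/L+O_p\{\sigma/(r\sqrt n)\},$$
and the last term is $O_p(\sqrt\sigma)$. We may therefore replace these two statistics by $H^{-1}S^\circ$ and $H^{-1}D_{\rm lin}/L$, neither of which depends on $\mathbf t$.

**Step 4: Integrating over $\mathbf t$.** Let $\hat\Xi$ collect all statistics in the theorem and in (4), after this replacement. Let $\Xi$ be the claimed limit, and write $\hat T=(\sqrt n(\hat\theta^{\bullet,(b)}-\theta))_{b=0}^B$. Note that $(\hat T-\mathbf t)/\nu=(\hat u_0,\dots,\hat u_B)$.

Let $\mathbf H$ be block diagonal with $B+1$ blocks equal to $H$. By Lemma A.3, (5), (7), and Step 2, under $\mathbb Q_N$,
$$\big(\hat\Xi,\ (\hat T-\mathbf t)/\nu,\ S/L\big)\xrightarrow{d}\big(\Xi_{\mathbf t},\ \mathbf H^{-1}\xi,\ \xi\big).$$
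Here $\Xi_{\mathbf t}$ has the law of $\Xi$ given $T=\mathbf t$ and is independent of $\xi$.

Take a continuous function $0\le\phi\le1$ and a continuous probability density $\kappa$ on $\mathbb R^m$. By Tonelli's theorem,
$$\mathbb E\phi(\hat\Xi)=\int\nu^{-m}\,\mathbb E\big[\phi(\hat\Xi)\,\kappa\{(\hat T-\mathbf t)/\nu\}\big]\,d\mathbf t .$$
For each $\mathbf t$, the integrand equals
$$\nu^{-m}\mathbb Eq(S/L)\cdot\mathbb E_{\mathbb Q_N}\left[\phi(\hat\Xi)\,\frac{\kappa\{(\hat T-\mathbf t)/\nu\}}{q(S/L)}\right].$$
The portmanteau theorem for nonnegative continuous functions bounds its limit inferior from below by
$$p(0)\,\mathbb E\phi(\Xi_{\mathbf t})\int\kappa(\mathbf H^{-1}x)\,dx=p(0)\det(\mathbf H)\,\mathbb E\phi(\Xi_{\mathbf t}).$$
By Lemma A.2, $p$ is the density of $\mathbf H(T-\mathbf t)$. So $p(0)\det\mathbf H$ is the density of $T$ at $\mathbf t$.

Fatou's lemma now gives $\liminf\mathbb E\phi(\hat\Xi)\ge\mathbb E\phi(\Xi)$. Applying this to $1-\phi$ gives the matching upper bound. Hence $\hat\Xi\xrightarrow{d}\Xi$. ∎

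### A.4 Proofs of Corollary 2.1 and Proposition 2.1

We have
$$K_\lambda(u)_{jj}=\mathbb E\big[w_0f_0(H^{-1}Z)_j^2\,(|\Delta|-|Z^\top u|/\lambda)_+\big].$$
Given $Z\ne0$, the variable $Z^\top G$ is a nondegenerate normal. This gives strict monotonicity of $\rho$, and dominated convergence gives continuity and the endpoint values.

The conditional variances of $R_0$ and $R_{\rm lin}$ are equal and do not depend on $T$. This proves part 1 and the equality of laws in part 2. The covariance in part 2 is $\eta\,\mathbb EK_\lambda(T_0)_{jj}=v^\bullet\rho(\sqrt2\lambda)$. For $a\ne b$, the vector $T_a-T_b$ has a density, so $K_0(T_a-T_b)=0$ almost surely. This proves part 3.

For the proposition, the limit is $U_j+B^{-1}\sum_{b\ge1}R_{b,j}$, which is $\mathcal N(0,V_B)$ given $T$. For distinct $a,b\ge1$,
$$\mathbb ER_{b,j}^2=2v^\bullet,\qquad\mathbb ER_{a,j}R_{b,j}=\rho(\lambda)v^\bullet .$$
These identities give both stated means. The off-diagonal part of $V_B$ is $(B-1)/B$ times a bounded U-statistic in the IID vectors $T_b-T_0$, so it converges in probability to $\rho(\lambda)v^\bullet$. ∎

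### A.5 Proof of Theorem 2.2

Put $h=n^{-1/3}$, $h_0=\max(\sigma,h)$, and $r_1=\sigma/\sqrt{nh_0}$. Then $r_*=N^{-1/2}+r_1$. All constants below are uniform over $\mathcal P$.

**Upper bound.** We have $|\Lambda(\sigma,\theta)|\le C\sigma$, and $H(\sigma,\beta)$ is uniformly positive definite on a fixed ball around $\theta$. Hence $|\gamma-\theta|\le C\sigma$. The residuals $e=Y-Z^\top\theta$ and $\tilde e=\tilde Y-\tilde Z^\top\gamma$ therefore differ by a function of $A$ bounded by $C\sigma$.

Step 3 above applies along any sequence of laws in $\mathcal P$, after passing to a subsequence on which $H$ converges. So $\hat\gamma^\circ-\gamma=O_p(N^{-1/2})$ uniformly.

Let $\psi_h(x)=\tau-1+\int_{-\infty}^{x/h}k$. Define
$$\Gamma(u)=\frac1n\sum_i\omega_iZ_i\psi_h(e_i-Z_i^\top u),\qquad\tilde\Gamma(u)=\frac1n\sum_i\omega_i\tilde Z_i\psi_h(\tilde e_i-\tilde Z_i^\top u).$$
Then $\hat\delta_h-\delta=\hat u-\tilde u$, where $\Gamma(\hat u)=0=\tilde\Gamma(\tilde u)$.

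*Fluctuations.* For a smooth random function $\Upsilon$ on the unit ball, Sobolev's embedding gives
$$\mathbb E\sup_x|\Upsilon(x)|^2\le C\max_{|\boldsymbol l|\le d}\ \sup_x\mathbb E|\partial^{\boldsymbol l}\Upsilon(x)|^2.\tag{8}$$
Consider a summand of $x\mapsto(\Gamma-\tilde\Gamma)(hx)$, without its factor $\omega_i/n$. Each of its derivatives of order at most $d$ is bounded by
$$C\sigma+C\min(1,\sigma/h)\,1\{|e|\le Ch_0\}.$$
This bound has second moment $O(\sigma^2/h_0)$. By (2) and (8), $\Gamma-\tilde\Gamma$ is within $O_p(r_1)$ of its mean, uniformly on $|u|\le h$.

For $(\nabla\Gamma)(hx)$ and $(\nabla\tilde\Gamma)(hx)$, the corresponding bounds are $Ch^{-1}1\{|e|\le Ch\}$ and $Ch^{-1}1\{|\tilde e|\le Ch\}$. So these matrices are uniformly within $O_p\{(nh)^{-1/2}\}=o_p(1)$ of their means.

*Means.* Since $f$ is Lipschitz, on $|u|\le h$ we have
$$-\nabla\mathbb E\Gamma=H+O(h),\qquad\nabla\mathbb E(\Gamma-\tilde\Gamma)=O(\sigma).$$
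Let $\mu(y)=\int\{F(y+hv\mid A)-F(y\mid A)\}k(v)\,dv$. Symmetry of $k$ and the Lipschitz condition give $|\mu|\le Ch^2$ and $|\mu'|\le Ch$. The unsmoothed scores have mean zero, so
$$\mathbb E\Gamma(0)=-\mathbb E[Z\mu(Z^\top\theta)],\qquad\mathbb E\tilde\Gamma(0)=-\mathbb E[\tilde Z\mu(Z^\top\theta+e-\tilde e)].$$
Each is $O(h^2)$. Their difference is $O\{h\min(\sigma,h)\}=O(r_1)$, because $nh^3=1$.

*Conclusion.* With probability tending to one, both smoothed objectives are uniformly strongly convex on $|u|\le h$. Their gradients at zero are $O_p(n^{-1/2})=o_p(h)$. So $\hat u$ and $\tilde u$ lie in that ball and are $O_p(n^{-1/2})$. Strong convexity then gives
$$c|\hat u-\tilde u|\le|\tilde\Gamma(\hat u)|=|(\Gamma-\tilde\Gamma)(\hat u)|=O_p(r_1+\sigma n^{-1/2})=O_p(r_1).$$

**Lower bound.** We use Le Cam's two-point method. If two laws of the data are within $1/2$ in total variation, then under one of them any estimator errs by at least half the parameter separation with probability at least $1/4$.

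Let $Z$ consist of an intercept and independent random signs, independent of $(Y,\varepsilon_Y)$, and let $\varepsilon_Z=0$. Then $\theta_1$ is the $\tau$-quantile of $Y$. Taking $\varepsilon_Y=0$ and comparing $Y\sim\mathcal N(0,1)$ with $Y\sim\mathcal N(N^{-1/2},1)$ gives a separation of $N^{-1/2}$.

For the other term, let $\tilde Y\sim\mathcal N(0,1)$ and $Y=\tilde Y-\sigma\varepsilon_Y$, where $\varepsilon_Y\in\{0,1\}$ and
$$\mathbb P_a(\varepsilon_Y=1\mid\tilde Y=y)=\tfrac12+a\Big(1-\frac{|y-y_0|}{2h_0}\Big)_+ .$$
Here $y_0$ is the $\tau$-quantile of $Y$ when $a=0$. Compare $a=0$ with $a=c_1(nh_0)^{-1/2}$. Since $a\le c_1h_0\to0$, the conditional densities of $Y$ given $\varepsilon_Y$ are uniformly bounded and Lipschitz. Both laws therefore lie in $\mathcal P$ for large $N$.

Because $\sigma\le h_0$,
$$\mathbb P_a(Y\le y_0)-\tau=a\int_{y_0}^{y_0+\sigma}\Big(1-\frac{y-y_0}{2h_0}\Big)\Phi'(y)\,dy\ge ca\sigma .$$
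The density of $Y$ is bounded, so the two quantiles differ by at least a constant multiple of $r_1$.

The law of $(I,\tilde X)$ is the same in both cases. The Kullback–Leibler divergence between the two laws of the data is therefore at most $Cna^2h_0=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. The larger of the two separations is of order $r_*$. ∎

## B Proofs of results from Section 3

### B.1 Proof of Theorem 3.1

Since $W_i/N=\omega_i/n$,
$$\frac{\widehat{\rm se}_j^{\,2}}{r^2}=\frac{\widehat{\rm Var}(\hat\gamma^\circ)_{jj}}{r^2}+\frac1{B^2}\sum_{a,b=1}^B\big[\hat H^{-1}\hat Q_{ab}\hat H^{-\top}\big]_{jj}.$$
By (1) and (4), this converges to $V_B$, jointly with the limit in Proposition 2.1. That limit is $\mathcal N(0,V_B)$ given $T$, and $V_B\ge v^\circ+2v^\bullet/B>0$. Hence $(\hat\theta_j^{\rm bag}-\theta_j)/\widehat{\rm se}_j\xrightarrow{d}\mathcal N(0,1)$. ∎

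### B.2 Proof of Theorem 3.2

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) in the following form. A 1-Lipschitz function of a standard Gaussian vector falls at least $t>0$ below its median with probability at most $\Phi(-t)$. The gradient bound in the next proof is of the kind used by Bakry and Ledoux (1996).

**Lemma B.1.** *If $(G_1,\dots,G_l)$ is a centered Gaussian vector with unit variances, then*
$$\mathbb P\Big\{\frac1l\sum_{b=1}^l\Phi(G_b)\le a\Big\}\le a\qquad\text{for every }a\in(0,1/2).$$

*Proof.* Write $G_b=u_b^\top x$, with $|u_b|=1$ and $x$ standard Gaussian. Put $P(x)=l^{-1}\sum_b\Phi(u_b^\top x)$. The function $\Phi'\circ\Phi^{-1}$ is concave, so
$$|\nabla P|\le l^{-1}\sum_b\Phi'(u_b^\top x)\le\Phi'(\Phi^{-1}(P)).$$
Thus $\Phi^{-1}\circ P$ is 1-Lipschitz. It is also odd, so its median is zero. Apply the isoperimetric inequality with $t=-\Phi^{-1}(a)$. ∎

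Let $x_b=r^{-1}(\hat\theta_j^{{\rm PTD},(b)}-\theta_j)$ and $v=v^\circ+v^\bullet$. By Theorem 2.1 and (1), any fixed number of the $x_b$ converge jointly to $U_j+U_b'+R_{b,j}$. Here the $U'_b$ are IID $\mathcal N(0,v^\circ)$ and independent of everything else.

**Part 1.** If the bootstrap law converged in probability to $\mathcal N(0,v)$, the unconditional law would have the same limit. But the unconditional limit is $U_1'+R_{1,j}-R_{0,j}$. Its variance is $v^\circ+\{3-2\rho(\sqrt2\lambda)\}v^\bullet>v$.

**Part 2.** Fix $l$. Given $T$, the limit of $(x_1,\dots,x_l)$ is centered Gaussian with covariances
$$\{v^\circ+\eta K_\lambda(T_a-T_b)_{jj}\}+v\,1\{a=b\}.$$
The matrix in braces has diagonal $v$, and it is positive semidefinite by Lemma A.1. So the limit has the conditional law of $\sqrt v\,(G_b+\xi_b)_{b\le l}$, where $G$ is as in Lemma B.1 and the $\xi_b$ are independent standard normals.

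Let $\hat p_l=l^{-1}\sum_{b\le l}1\{x_b<0\}$. The draws are IID given the data, so $\mathbb E(\hat p_B-\hat p_l)^2\le1/(4l)$ for $B\ge l$. Also, $\hat p_l$ converges in distribution to $l^{-1}\sum_b1\{G_b+\xi_b<0\}$. The mean squared distance of this limit from $l^{-1}\sum_b\Phi(-G_b)$ is at most $1/(4l)$.

If $\theta_j$ is at or below the lower endpoint of the interval, then $\hat p_B\le\alpha/2+1/B$. For small $u>0$, Chebyshev's inequality and Lemma B.1, applied given $T$, bound the limit superior of the probability of this event by
$$\alpha/2+3u+\frac{1}{2lu^2}.$$
Let $l\to\infty$ and then $u\to0$. The upper endpoint is handled in the same way.

**Part 3.** Let $\lambda=0$. The recentered draws $x_b-r^{-1}(\hat\gamma_j^\circ-\gamma_j)$ are exchangeable. By Corollary 2.1, any two of them converge to independent $\mathcal N(0,v^\circ+2v^\bullet)$ variables. Their empirical CDF therefore converges in $L^2$ at every point to that normal CDF, and their empirical quantiles converge in probability.

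After subtracting $\theta_j$ and dividing by $r$, the endpoints of the percentile and basic intervals thus converge to
$$U_j\pm z\sqrt{v^\circ+2v^\bullet}\qquad\text{and}\qquad U_j+2R_{0,j}\pm z\sqrt{v^\circ+2v^\bullet},$$
respectively. The two midpoints are centered normals with variances $v^\circ$ and $v^\circ+4v^\bullet$. This gives the stated coverages, the first being $1$ when $v^\circ=0$. ∎
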